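# WHICH TARGET TRANSFORMS CAN EVER BE OPTIMAL? A SIGN TEST ON THE TARGET DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distribution of a regression target does not determine the best transform of that target. We ask which transforms it can rule out, and answer exactly for a learner that fits the transformed conditional mean up to a small centered error. A concave or convex transform is either asymptotically optimal along some family of joint laws with the given target distribution, or beaten by a fixed factor, by a single competitor, on every joint law with that distribution. A one-dimensional sign test decides which case holds. With standardized targets, every Box–Cox transform other than the identity fails the test, for every positive continuous target density on a compact interval. The concave ones are improved by a linear tail, even when the learning error varies across inputs. Transforms that bend both ways are rigid: only a linear combination with the identity can beat them on every joint law, and we determine when one does. When the transformed targets are scaled to a fixed range, cube-root companding beats the uniform quantile transform on every joint law if and only if the target density is monotone and not constant.

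## 1 INTRODUCTION

A model trained on a transformed target $h(Y)$ and read out through $h^{-1}$ makes two kinds of error. The curvature of $h$ moves its predictions away from the conditional mean, and the slope of $h$ sets how much its learning error is magnified. Anonymous (2027) combined these effects, *retransformation bias* and *resolution*, in a small-noise expansion, and proved that no rule that sees only the target distribution can always choose the best transform.

Yet some transforms seem to lose whatever the dataset. In the neural-network experiments of that study, the uniform quantile transform lost to cube-root companding on all 41 datasets. In its power-law model, the logarithm is never the best Box–Cox transform. Its impossibility theorem is silent about such findings, because it concerns choosing a winner. It leaves open whether the targets alone can identify a *loser*: a transform that one fixed competitor beats whatever the covariates turn out to be.

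A comparison on noiseless data does not settle this. Resolution is an average over the law of the conditional mean, and noisy covariates can concentrate that law where a poor transform happens to be steep. A small-noise expansion does not settle it either, since the comparison must hold for all joint laws at once.

In this work, we characterize the losers. We first prove a risk expansion whose relative error is uniform over all joint laws. For concave or convex transforms, it shows that covariates cannot change the resolution term appreciably without creating a much larger bias. We then compare two distribution functions built from the targets: the share of the error that arises below $t$, and the share of the transform's scale that is spent below $t$. A transform can be optimal if it bends only in the direction that their difference prescribes. A concave or convex transform that bends the wrong way is beaten on every joint law. For the remaining transforms we give a separate exact criterion.

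The target distribution therefore cannot name the best transform, but it does determine which transforms are in contention.

## 2 RELATED WORK

**Choosing a target transform.** Nuyts & Davis (2025) compare transforms empirically. The closest work is Anonymous (2027), from which we take the idealized learner, its two normalizations and the functionals $J$ and $K$. That paper compares the quantile and cube-root transforms analytically on noiseless data, and excludes the logarithm at leading order in one parametric model. Our comparisons cover every conditional law. Under range normalization, the form of our test is suggested by integrating its optimality equation (its Corollary 1(iii)) and eliminating the unknown noise variance.

**Retransformation and quantization.** Duan (1983) corrects the bias of a given transform. Zhao et al. (2026) note that only affine transforms are always unbiased, and build a correction for quantile transforms. The bias is the gap between a quasi-arithmetic mean and the arithmetic mean. Such means are ordered by $h''/h'$ (Pratt, 1964), and their distances can be estimated through it (Pasteczka, 2016). The resolution term and the cube-root law are due to Bennett (1948) and Panter & Dite (1951). None of these works compares the sum of the two effects across all joint laws.

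**Dominance.** The alternative "optimal somewhere or beaten everywhere" goes back to Wald (1950); see also Pearce (1984). General theorems of that kind use randomized competitors and give no explicit test. Dhillon et al. (2013) and Kim et al. (2026) prove dominance, up to constant factors, between linear regression methods. Optimizing over all covariates with a fixed target distribution is a Bayesian persuasion problem, and the certificate in our Theorem 4 is a price function in the sense of Dworczak & Kolotilin (2024).

## 3 A UNIFORM EXPANSION

**Setup.** The target $Y$ has a continuous density $q>0$ on $[a,b]$ and distribution function $F$. Let $\mathcal P$ be the class of *all* joint laws of $(X,Y)$ with this marginal, and write $\mu=\mathbb E[Y\mid X]$.

A *transform* is a function on $\mathbb R$ whose derivative is Lipschitz and bounded below by a positive constant. Any function on $[a,b]$ with a positive Lipschitz derivative extends to one. The words concave, convex and affine refer to $[a,b]$. Two transforms are *equivalent* if each is an affine function of the other there. The curvature $\kappa_h=h''/h'$ is bounded and defined almost everywhere.

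The bias of $h$ on a law $\nu$ on $[a,b]$, and its mean square under $P\in\mathcal P$, are
$$B_h(\nu)=h^{-1}\Big(\int h\,d\nu\Big)-\int y\,d\nu,\qquad \mathcal B_P[h]=\mathbb E\big[B_h(P_{Y\mid X})^2\big].$$

**Definition 1 (Learner).** *At error level $\tau\in(0,1]$, the prediction is $\hat y=h^{-1}(\mathbb E[h(Y)\mid X]+\tau\xi_h)$. The error $\xi_h$ is independent of $Y$ given $X$ and satisfies, for some $\Lambda\ge1$,*
$$\mathbb E[\xi_h\mid X]=0,\qquad \omega_h(X):=\mathbb E[\xi_h^2\mid X]\ge1/\Lambda,\qquad \mathbb E[\xi_h^4\mid X]\le\Lambda^2.\tag{1}$$
*The excess risk is $R_\tau(h,P)=\mathbb E(\hat y-\mu)^2$.*

Except in Theorems 1 and 3 we use the *idealized learner* $\xi_h=\sqrt{N[h]}\,Z$. Here $Z$ is independent of $(X,Y)$ and has a fixed law with mean 0, variance 1 and a finite fourth moment. The scale $N[h]$ is one of the following.

**Assumption A1 (Fixed range).** $N[h]=(h(b)-h(a))^2$.

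**Assumption A2 (Standardized target).** $N[h]=\operatorname{Var}h(Y)$.

Results that name neither assumption hold under both. Put
$$J[h]=\mathbb E[h'(Y)^{-2}],\qquad K[h]=N[h]\,J[h],\qquad K_P[h]=N[h]\,\mathbb E[h'(\mu)^{-2}].$$
Only the last of these depends on the covariates.

**Theorem 1 (Uniform expansion).** *Under Definition 1,*
$$R_\tau(h,P)=(1+O(\tau))\Big(\mathcal B_P[h]+\tau^2\,\mathbb E\big[\omega_h(X)\,h'(\mu)^{-2}\big]\Big).\tag{2}$$
*If $h$ is concave or convex, then also*
$$R_\tau(h,P)=(1+O(\sqrt\tau))\Big(\mathcal B_P[h]+\tau^2\,\mathbb E\big[\omega_h(X)\,h'(Y)^{-2}\big]\Big).\tag{3}$$
*The implied constants depend only on $h$, $[a,b]$ and $\Lambda$.*

All proofs are in Appendix A. No condition is placed on the conditional noise. For the idealized learner the bracket in (3) is $\mathcal B_P[h]+\tau^2K[h]$, so the joint law enters only through the bias. The reason is that a concave transform can have $h'(\mu)$ far from $h'(Y)$ only where its Jensen gap is large.

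## 4 A TEST ON THE TARGET DISTRIBUTION ALONE

**Definition 2 (Dominance).** *A transform $g$ dominates $h$ if there are $\theta<1$ and $\tau_0>0$ such that*
$$R_\tau(g,P)\le\theta\,R_\tau(h,P)\qquad\text{for all }P\in\mathcal P\text{ and }\tau\le\tau_0.$$
*It dominates $h$ at low noise if, for some $c>0$, this holds for the pairs $(P,\tau)$ with $\mathbb E|Y-\mu|^6\le c\tau^2$.*

The competitor, the factor and the threshold are all fixed before the covariates are known. The low-noise class allows residuals of order $\tau^{1/3}$, well beyond the order $\tau^{1/2}$ at which bias and resolution balance.

Define the *error share* and the *scale share* of the targets below $t$ by
$$G_h(t)=\frac{\mathbb E[h'(Y)^{-2}\,\mathbf 1\{Y\le t\}]}{J[h]},\qquad 
S_h(t)=\begin{cases}\dfrac{h(t)-h(a)}{h(b)-h(a)}&\text{under A1},\\[2ex] \dfrac{\operatorname{Cov}\big(h(\min(Y,t)),\,h(Y)\big)}{\operatorname{Var}h(Y)}&\text{under A2}.\end{cases}$$
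Both are distribution functions on $[a,b]$. Let $D_h=S_h-G_h$. We say that $h$ *passes the sign test* if
$$\kappa_h(t)\,D_h(t)\ge0\qquad\text{for almost every }t\in[a,b].\tag{4}$$
A concave bend at $t$ gives resolution to the targets below $t$. The test permits it only if those targets account for at least as much of the error as of the scale.

**Theorem 2 (Optimal somewhere or beaten everywhere).** *Let $h$ be a transform.*

*(i) If $h$ passes the sign test, there are laws $P_\tau\in\mathcal P$ with $\mathbb E|Y-\mu|^6=o(\tau^2)$ such that*
$$\liminf_{\tau\to0}\frac{R_\tau(g,P_\tau)}{R_\tau(h,P_\tau)}>1$$
*for every transform $g$ not equivalent to $h$. In particular, $h$ is not dominated, even at low noise.*

*(ii) If $h$ fails the test, it is dominated at low noise. If it is also concave or convex, it is dominated.*

**Proof sketch.** The functional $\log K$ is convex in the curvature, with gradient $-2D_h$ (Lemma 1). Where (4) fails, reducing the curvature therefore improves resolution. For a concave or convex transform it also reduces the bias on every conditional law, and (3) combines the two gains. If (4) holds, we build covariates whose bias penalty is $\tau^2\int w\kappa_g^2$ with $w=K[h]D_h/\kappa_h$. The test says exactly that this weight is nonnegative, and at $g=h$ the gradients of the two terms cancel.

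The same argument gives the whole dominance order among concave transforms.

**Proposition 1 (Comparing two transforms).** *Let $g$ and $h$ be both concave or both convex. Then $g$ dominates $h$ if and only if $K[g]<K[h]$ and $|\kappa_g|\le\gamma|\kappa_h|$ almost everywhere for some $\gamma<1$.*

**Corollary 1 (Repair).** *Let $h$ be concave or convex. Among the transforms whose curvature lies between $0$ and $\kappa_h$, the functional $K$ has a minimizer $h^\sharp$, unique up to equivalence. It passes the sign test, and*
$$R_\tau(h^\sharp,P)\le(1+O(\sqrt\tau))\,R_\tau(h,P)\qquad\text{uniformly over }P\in\mathcal P.$$

Among concave or convex transforms, those that pass the test thus form a minimal complete class. Asymptotically nothing is lost by discarding the others, and by Theorem 2(i) none of them can be replaced by an inequivalent transform.

## 5 WHICH BOX–COX TRANSFORMS SURVIVE?

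**A linear tail.** Under A2, a transform that is still bending downward at the top of the range always fails the test. This conclusion needs much less than A2, which matters because Anonymous (2027) found the error of trained models to be strongly heterogeneous.

Let $\|\cdot\|$ be the norm of $L^2(q)$. Call a learner *$\Lambda$-stable at $h$* if, for every $P$, every $\tau$ and every transform $g$ with $\|g-h\|\le1/\Lambda$, the error $\xi_g$ satisfies (1) and
$$\mathbb E\,|\omega_g(X)-\omega_h(X)|\le\Lambda\,\|g-h\|.$$
The size of the error may depend on the input, the joint law and the transform. It must only respond in a Lipschitz way to a change of the training labels.

**Theorem 3 (Linear tails).** *Let $h$ be concave and not affine on any interval $[t,b]$ with $t<b$, and let $\Lambda\ge1$. There are $t<b$, $\epsilon>0$, $\theta<1$ and $\tau_0>0$, depending only on $(q,h,\Lambda)$, such that*
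$$g(y)=h(\min(y,t))+h'(t)\,(y-t)_++\epsilon\,(y-a)$$
*satisfies $R_\tau(g,P)\le\theta R_\tau(h,P)$ for all $P\in\mathcal P$, all $\tau\le\tau_0$ and every learner that is $\Lambda$-stable at $h$.*

Resolution depends on the slope of the transform, whereas the learning error depends on its values. Straightening a short final stretch changes the slope much more than the values.

**Corollary 2 (Box–Cox).** *Let $a>0$ and $h'(y)=y^{\lambda-1}$ on $[a,b]$ (Box & Cox, 1964).*

*(i) Under A2, for every $q$, $h$ is dominated if and only if $\lambda\ne1$.*

*(ii) Under A1, if $q\propto y^{-\alpha}$ with $\alpha>0$, then $h$ is undominated if and only if $1-\alpha/3\le\lambda\le1$. In particular, the logarithm is undominated exactly when $\alpha\ge3$.*

The failure in (i) need not be confined to the boundary. For log-uniform targets on $[1,U]$ with $U\to\infty$, Anonymous (2027) finds that $\lambda=3/4$ is the best Box–Cox power on noiseless data under A2. In that limit this transform violates (4) on the top 91% of the range, and continuing it linearly beyond $U/3$ lowers $K$ by 3.5% (Appendix B).

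**A bound at finite error.** For the logarithm, a direct argument gives a comparison with no small parameter.

**Proposition 2 (Raw targets against the logarithm).** *Assume A2, $a>0$ and Gaussian $Z$. Invert the logarithm by $\exp$ and the identity by itself. For all $\tau>0$ and $P\in\mathcal P$,*
$$\frac{R_\tau(\mathrm{id},P)}{R_\tau(\log,P)}\le\frac{\tau^2\operatorname{Var}Y}{(\mathbb EY)^2\,\big(1-e^{-\tau^2\operatorname{Var}\log Y}\big)}.$$

For log-uniform targets on $[1,10^4]$, the bound is below $0.61$ when $\tau^2\le0.05$ and below $0.96$ when $\tau^2\le0.2$. The logarithm makes these targets exactly uniform, yet it loses to raw targets for every choice of covariates.

## 6 WHAT IF THE TRANSFORM BENDS BOTH WAYS?

If $h$ is neither concave nor convex, its bias can cancel on noisy conditional laws. A dominating transform must be unbiased on all of those laws too, which leaves very few candidates. Put
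$$\beta=\int\frac{dS_h}{h'},\qquad e_h=h'^{-3}-\beta\,h'^{-2}.$$
Under A1, $\beta=(b-a)/(h(b)-h(a))$. Under A2, $\beta=\operatorname{Cov}(Y,h(Y))/\operatorname{Var}h(Y)$.

**Theorem 4 (Rigidity).** *Let $h$ be neither concave nor convex.*

*(i) If $g$ is not a linear combination of $1$, $y$ and $h$ on $[a,b]$, there is a $P\in\mathcal P$ with $R_\tau(g,P)/R_\tau(h,P)\to\infty$ as $\tau\to0$.*

*(ii) The following are equivalent:*

- *(a) $h$ is dominated.*
- *(b) $h+\epsilon y$ dominates $h$ for all sufficiently small $\epsilon>0$.*
- *(c) $\mathbb E[e_h(\mu)]>0$ for every $P\in\mathcal P$ with $\mathcal B_P[h]=0$.*
- *(d) Some bounded Borel concave function $\Phi$ on the convex hull of $\{(y,h(y)):a\le y\le b\}$ satisfies $\Phi(y,h(y))\le e_h(y)$ on $[a,b]$ and $\mathbb E[\Phi(Y,h(Y))]>0$.*

Theorems 2 and 4 together characterize all dominated transforms. They also settle the comparison between the uniform quantile transform $h=F$ and cube-root companding (CRC), $h'\propto q^{1/3}$.

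**Corollary 3 (Quantile transform).** *Let $q$ be Lipschitz and not constant.*

*(i) Under A1, CRC dominates $F$ at low noise.*

*(ii) Under A1, CRC dominates $F$ if and only if $q$ is monotone.*

*(iii) Under A2, CRC dominates $F$ if $q$ is monotone and $\int q^{-1}>\frac43\big(\int q^{1/3}\big)^3$.*

*(iv) If $q$ is symmetric and maximal at the midpoint, no transform dominates $F$.*

*(v) Under A1, if $(F^{-1})'$ is strictly concave and not monotone, so that $q$ is U-shaped, then $F+\epsilon y$ dominates $F$ for small $\epsilon>0$.*

By (i) and Theorem 2, $F$ fails the sign test under A1. Parts (iv) and (v) therefore show that a failing transform that bends both ways may or may not be dominated. The shape condition in Theorem 2(ii) cannot be dropped.

## 7 IMPLICATIONS FOR A VALIDATION SEARCH

For a given transform, $G_h$, $S_h$ and $K$ are built from moments of $Y$. They can be estimated by sample averages, without covariates or a density estimate. Within the model, a concave candidate can be replaced by its repair $h^\sharp$ before any training. Validation is still needed to choose among the transforms that pass, since each of them wins somewhere. With standardized targets, the Box–Cox family contains only one such transform, the identity, which argues for adding candidates with linear tails.

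## 8 DISCUSSION

**What is proved.** Except for Proposition 2, the comparisons concern small learning error. The threshold $\tau_0$ is uniform over joint laws, but it depends on $q$ and on the transforms, and it can be small. So can the gain in Theorem 3. The optimality in Theorem 2(i) holds against each fixed competitor, along laws whose noise shrinks with $\tau$.

**Scope.** We assume compact support, squared error, centered learning error and direct inversion. A systematic learning error can cancel the retransformation bias, and a bias correction changes the risk; our proofs cover neither. We ran no experiments and have not tested whether trained networks are stable in the sense of Theorem 3. Corollary 3 agrees with the 41-dataset finding of Anonymous (2027), but those datasets need not satisfy its hypotheses.

## 9 CONCLUSION

We asked which transforms the target distribution can rule out. A sign test gives the exact answer for concave and convex transforms, and for all transforms at low noise. A rigidity theorem and a dual certificate give it in the remaining case. With standardized targets, the transforms ruled out include the logarithm and every other nonlinear Box–Cox transform.

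## A PROOFS

Inside expectations, $B_h$ stands for $B_h(P_{Y\mid X})$. Positive constants $C$ and $C'$ may change from line to line and never depend on $P$ or $\tau$. The reflection $Y\mapsto-Y$, $h\mapsto-h(-\,\cdot)$, $\xi_h\mapsto-\xi_h$ preserves the risk and exchanges concave and convex transforms, so we treat only the concave case.

**Theorem 1.** We have $\hat y=h^{-1}(h(\mu+B_h)+\tau\xi_h)$. Both $(h^{-1})'$ and $1/h'$ are Lipschitz on $\mathbb R$, so
$$\hat y-\mu=W+W',\qquad W=B_h+\frac{\tau\xi_h}{h'(\mu)},\qquad |W'|\le C\big(\tau|\xi_h||B_h|+\tau^2\xi_h^2\big).$$
By (1), $\mathbb EW^2$ equals the bracket in (2) and is at least $(\mathcal B_P[h]+\tau^2)/C$. Also by (1),
$$\mathbb EW'^2\le C\tau^2(\mathcal B_P[h]+\tau^2)\le C'\tau^2\,\mathbb EW^2.$$
The triangle inequality in $L^2$ gives (2).

Now let $h$ be concave, and let $L>0$ be a Lipschitz constant of $h'$. We use the standard inequality (Nesterov, 2004)
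$$(h'(y)-h'(x))^2\le2L\,\big[h(x)+h'(x)(y-x)-h(y)\big],\qquad x,y\in[a,b].$$
To check it for $y>x$, put $d=h'(x)-h'(y)$, so that $y-x\ge d/L$. The bracket equals $\int_x^y(h'(x)-h'(s))\,ds$, and its integrand is at least $(d-L(y-s))_+$, whose integral is $d^2/(2L)$. The case $y<x$ is symmetric.

Taking $x=\mu$, $y=Y$ and expectations gives
$$\mathbb E(h'(Y)-h'(\mu))^2\le2L\,\mathbb E[h(\mu)-h(\mu+B_h)]\le C\,\mathcal B_P[h]^{1/2}.$$
Since $\omega_h\le\Lambda$, the brackets in (2) and (3) differ by at most
$$C\tau^2\,\mathcal B_P[h]^{1/4}=C\sqrt\tau\;\mathcal B_P[h]^{1/4}(\tau^2)^{3/4}\le C\sqrt\tau\,(\mathcal B_P[h]+\tau^2).$$
Both brackets are at least $(\mathcal B_P[h]+\tau^2)/C'$, which proves (3). □

**Lemma 1 (Resolution).** *For any transforms $g$ and $h$,*
$$\log\frac{K[g]}{K[h]}\ge2\int_a^b(\kappa_h-\kappa_g)\,D_h,$$
*strictly unless they are equivalent. The two sides differ by $O(\|\kappa_g-\kappa_h\|_\infty^2)$ as $\|\kappa_g-\kappa_h\|_\infty\to0$.*

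*Proof.* Let $k\equiv1$ under A1, and let $k(s,t)=\operatorname{Cov}(\mathbf 1\{Y>s\},\mathbf 1\{Y>t\})\ge0$ under A2. Define
$$N(f,g)=\iint k(s,t)f'(s)g'(t)\,ds\,dt.$$
Under A1 this is $(f(b)-f(a))(g(b)-g(a))$. Under A2 it is $\operatorname{Cov}(f(Y),g(Y))$, by Hoeffding's identity: write $f(Y)=f(a)+\int f'(s)\mathbf 1\{Y>s\}\,ds$. Hence $d\pi=k(s,t)h'(s)h'(t)\,ds\,dt/N[h]$ is a probability measure, and both of its marginals are $dS_h$.

Put $u=\log(g'/h')$, and rescale $g$ so that $u(a)=0$. By Jensen's inequality and integration by parts,
$$\log\frac{K[g]}{K[h]}=\log\iint e^{u(s)+u(t)}\,d\pi+\log\int e^{-2u}\,dG_h\ \ge\ 2\int u\,dD_h=-2\int u'D_h,$$
where $u'=\kappa_g-\kappa_h$. Since $G_h$ has a positive density, equality forces $u$ to be constant. Both Jensen gaps are $O(\|u\|_\infty^2)$. □

**Lemma 2 (Bias).** *Let $\nu$ be a law on $[a,b]$.*

*(i) (Pratt, 1964) If $\kappa_f\le\kappa_g$ almost everywhere, then $B_f(\nu)\le B_g(\nu)$.*

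*(ii) For $\epsilon>0$ and $A=\max_{[a,b]}h'$, we have $|B_{h+\epsilon y}(\nu)|\le\frac{A}{A+\epsilon}|B_h(\nu)|$.*

*Proof.* (i) The ratio $g'/f'$ is nondecreasing, so $g\circ f^{-1}$ is convex and Jensen's inequality applies.

(ii) Let $m$ be the mean of $\nu$, and write $B=B_{h+\epsilon y}(\nu)$. By definition, $h(m+B)-h(m+B_h(\nu))+\epsilon B=0$. The mean value theorem gives $B=\frac{h'(\zeta)}{h'(\zeta)+\epsilon}B_h(\nu)$ for some $\zeta\in[a,b]$. □

For a law $\nu$ with a bounded density, define $P^\nu\in\mathcal P$ as follows. Fix $p\in(0,1)$ with $p\nu\le q$. With probability $p$, $X$ is a special symbol and $Y\sim\nu$. Otherwise $X=Y$, with density $(q-p\nu)/(1-p)$. Then $\mathcal B_{P^\nu}[f]=pB_f(\nu)^2$ for every transform $f$.

**Lemma 3 (Necessary conditions).** *If $g$ dominates $h$ with factor $\theta$, then $\kappa_g^2\le\theta\kappa_h^2$ almost everywhere, and $K_P[g]\le\theta K_P[h]$ whenever $\mathcal B_P[h]=0$.*

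*Proof.* Letting $\tau\to0$ in (2) on $P^\nu$ gives $B_g(\nu)^2\le\theta B_h(\nu)^2$. For $\nu$ uniform on $[t-\delta,t+\delta]$, Taylor's formula gives $6B_f(\nu)/\delta^2\to\kappa_f(t)$ wherever $f'$ is differentiable. This proves the first claim. For the second, divide (2) by $\tau^2$ and let $\tau\to0$. □

**Lemma 4 (Low noise).** *Suppose that $K[g]<K[h]$ and $\kappa_g=\psi\kappa_h$, where $\psi$ is Lipschitz and $|\psi|\le\gamma<1$. Then $g$ dominates $h$ at low noise.*

*Proof.* Let $v=\operatorname{Var}(Y\mid X)$ and $\rho=\mathbb E[|Y-\mu|^3\mid X]$, so that $v^2\le C\rho$. For $f\in\{g,h\}$ and some $\zeta$ between $\mu$ and $\mu+B_f$,
$$f'(\zeta)B_f=\mathbb E\Big[\int_\mu^Y(Y-s)f''(s)\,ds\ \Big|\ X\Big].$$
Thus $|B_f|\le Cv$, and inside the integral $f''(s)/f'(\zeta)=\kappa_f(s)+O(|Y-\mu|+v)$. Therefore
$$B_f=\mathbb E\Big[\int_\mu^Y(Y-s)\kappa_f(s)\,ds\ \Big|\ X\Big]+O(\rho).$$
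Since $\psi$ is Lipschitz, it follows that $B_g=\psi(\mu)B_h+O(\rho)$.

Suppose that $\mathbb E|Y-\mu|^6\le c\tau^2$ with $c\le1$. Then
$$\mathcal B_P[g]^{1/2}\le\gamma\,\mathcal B_P[h]^{1/2}+C\sqrt c\,\tau,\qquad \mathbb E|Y-\mu|\le\tau^{1/3}.$$
Write $\bar R(f)=\mathcal B_P[f]+\tau^2K[f]$. The second bound and (2) give $R_\tau(f,P)=(1+O(\tau^{1/3}))\bar R(f)$. With $\theta_0=\max(\gamma^2,K[g]/K[h])<1$, the first bound gives
$$\bar R(g)^{1/2}\le\big(\theta_0\bar R(h)\big)^{1/2}+C\sqrt c\,\tau\le\Big(\sqrt{\theta_0}+C\sqrt{c/K[h]}\Big)\bar R(h)^{1/2}.$$
Choose $c$ so that the factor is below 1, and then choose $\tau_0$ small. □

**Proposition 1.** Necessity is Lemma 3, with $X=Y$ for the condition on $K$.

For sufficiency, let $f=h+\epsilon y$, so that $\kappa_f=\kappa_hh'/(h'+\epsilon)$. For small $\epsilon>0$ we have $\kappa_f\le\gamma\kappa_h\le\kappa_g\le0$. Lemma 2(i) gives $B_f\le B_g\le0$, and Lemma 2(ii) then gives $|B_g|\le\frac A{A+\epsilon}|B_h|$ on every law. Both terms of $\mathcal B_P+\tau^2K$ thus shrink by a fixed factor, and (3) completes the proof. □

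**Theorem 2(ii).** Suppose that $\kappa_hD_h<0$ on a set of positive measure. Approximating the indicator of that set in $L^1$ gives a smooth $\chi:[a,b]\to(0,1]$ with $\int\chi\kappa_hD_h<0$. Define $g$ by $(\log g')'=(1-\epsilon\chi)\kappa_h$. By Lemma 1,
$$\log\frac{K[g]}{K[h]}=2\epsilon\int\chi\kappa_hD_h+O(\epsilon^2)<0$$
for small $\epsilon\in(0,1)$. Lemma 4 applies with $\psi=1-\epsilon\chi$. If $h$ is concave, so is $g$, and Proposition 1 applies. □

**Theorem 2(i).** *The laws.* Let $w=K[h]D_h/\kappa_h$ where $\kappa_h\ne0$, and $w=\infty$ where $\kappa_h=0$, with the convention $\infty\cdot0=0$. By (4) we may take $w\ge0$ everywhere. Moreover $\int w\kappa_h^2=K[h]\int\kappa_hD_h<\infty$. With $q_0=\min q$, put
$$w_n=\min(w,n)\,\mathbf 1_{[a+1/n,\;b-1/n]},\qquad p_n=\frac{q_0w_n}{n},\qquad \delta=\Big(\frac{4n\tau^2}{q_0}\Big)^{1/4}.$$
When $\delta\le1/n$, define a joint law $P_{n,\tau}$ with two parts.

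- With mass $p_n(t)\,dt$, set $X=(0,t)$, and let $Y=t\pm\delta$ with equal probabilities.
- With mass $\big(q(y)-\frac12p_n(y-\delta)-\frac12p_n(y+\delta)\big)\,dy$, set $X=(1,y)$ and $Y=y$.

The second density is nonnegative because $p_n\le q_0$. The marginal of $Y$ is $q$, and $|Y-\mu|\le\delta$.

*Their risks.* For any transform $g$, the mean value theorem gives
$$\frac{\mathcal B_{P_{n,\tau}}[g]}{\tau^2}=\int w_n\,\kappa_{g,\delta}^2,\qquad \kappa_{g,\delta}(t)=\frac{g(t+\delta)-2g(t)+g(t-\delta)}{\delta^2\,g'(\zeta)},\quad|\zeta-t|\le\delta.$$
The functions $\kappa_{g,\delta}$ are bounded uniformly in $\delta$ and converge almost everywhere to $\kappa_g$ as $\delta\to0$. We can therefore choose $\tau_n\downarrow0$ such that, for all $\tau\le\tau_n$,
$$\delta\le\frac1n,\qquad\delta^6\le\frac{\tau^2}n,\qquad\Big|\int w_n(\kappa_{h,\delta}^2-\kappa_h^2)\Big|\le\frac1n.$$
Set $P_\tau=P_{n,\tau}$ for $\tau_{n+1}<\tau\le\tau_n$. Then $\mathbb E|Y-\mu|^6=o(\tau^2)$, and $K_{P_\tau}[g]\to K[g]$ for every $g$. By (2) and monotone convergence,
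$$\lim_{\tau\to0}\frac{R_\tau(h,P_\tau)}{\tau^2}=\int w\kappa_h^2+K[h],\qquad\liminf_{\tau\to0}\frac{R_\tau(g,P_\tau)}{\tau^2}\ge\int w\kappa_g^2+K[g].$$
For the second statement, bound $w_n$ below by a fixed $w_m$, pass to the limit, and let $m\to\infty$.

*The comparison.* Let $g$ not be equivalent to $h$. We may assume that $\int w\kappa_g^2<\infty$, so that $\kappa_g=0$ almost everywhere on $\{\kappa_h=0\}$. Since $\kappa_g^2-\kappa_h^2\ge2\kappa_h(\kappa_g-\kappa_h)$,
$$\int w\kappa_g^2-\int w\kappa_h^2\ge2K[h]\int(\kappa_g-\kappa_h)D_h.$$
By Lemma 1,
$$K[g]-K[h]\ge K[h]\log\frac{K[g]}{K[h]}>2K[h]\int(\kappa_h-\kappa_g)D_h.$$
The right-hand sides cancel when the two inequalities are added, which proves the strict comparison. For a transform equivalent to $h$, the risk ratio tends to 1 by (2), so it cannot dominate $h$ either. □

**Corollary 1.** Parametrize $g$ by $\phi=\log g'$ with $\phi(a)=0$. The constraints say that $\phi$ is nonincreasing and $\phi-\log h'$ is nondecreasing. They define a closed, convex and uniformly Lipschitz subset of $C[a,b]$, which is compact by the Arzelà–Ascoli theorem. Since $K$ is continuous in $\phi$, a minimizer exists. Lemma 1, applied at the midpoint of two distinct minimizers, would give a smaller value there, so the minimizer is unique.

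If $h^\sharp$ failed the test, the proof of Theorem 2(ii) would give a feasible transform with smaller $K$. Finally, $B_h\le B_{h^\sharp}\le0$ by Lemma 2(i), and $K[h^\sharp]\le K[h]$, so (3) gives the risk bound. □

**Theorem 3.** Let $g_0$ be the stated transform with $\epsilon=0$, and put
$$\Delta=g_0(b)-h(b)=\int_t^b(g_0'-h')>0,\qquad\epsilon=\Delta\sqrt{b-t}.$$
In this proof, $C$ and $C'$ depend only on $q$ and $h$. On $[a,b]$ we have $0\le g_0-h\le\Delta\mathbf 1_{[t,b]}$, so
$$\|g-h\|\le C\Delta\sqrt{b-t}.$$
Since $g'\ge g_0'\ge h'$ and $g_0'\le h'(a)$, we also have
$$h'^{-2}-g'^{-2}\ge\frac{2\,(g_0'-h')}{h'(a)^3}\ge0,\qquad\text{so that}\qquad\mathbb E[h'(Y)^{-2}-g'(Y)^{-2}]\ge\frac{\Delta}{C'}.$$
For $t$ near $b$ we have $\|g-h\|\le1/\Lambda$. Stability and $\omega_h\ge1/\Lambda$ then give
$$\mathbb E[\omega_gg'(Y)^{-2}]\le\mathbb E[\omega_hh'(Y)^{-2}]-\frac{\Delta}{C'\Lambda}+C\Lambda\Delta\sqrt{b-t}.$$
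Fix $t$ so close to $b$ that the last term is at most $\Delta/(2C'\Lambda)$. Since $\mathbb E[\omega_hh'(Y)^{-2}]\le C\Lambda$, the resolution term in (3) shrinks by a factor below 1 that depends only on $(q,h,\Lambda)$.

Next, $\kappa_h\le\kappa_{g_0}\le0$. Lemma 2 therefore gives, with $A=h'(a)$,
$$|B_g|\le\frac A{A+\epsilon}|B_{g_0}|\le\frac A{A+\epsilon}|B_h|.$$
Both $g$ and $h$ are concave, so (3) completes the proof. □

**Corollary 2.** (i) The identity passes the test. Under A2 we have $\omega_g=\operatorname{Var}g(Y)$ and $|\sqrt{\omega_g}-\sqrt{\omega_h}|\le\|g-h\|$, so the idealized learner is $\Lambda$-stable at $h$ for large $\Lambda$. Apply Theorem 3 when $\lambda<1$, and its reflection when $\lambda>1$.

(ii) Here $dG_h/dS_h\propto q/h'^3\propto y^{3(1-\alpha/3-\lambda)}$. This ratio is strictly monotone or constant, so on $(a,b)$ the function $D_h$ has the sign of $1-\alpha/3-\lambda$. The curvature has the sign of $\lambda-1$. Apply Theorem 2. □

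**Proposition 2.** We have $R_\tau(\mathrm{id},P)=\tau^2\operatorname{Var}Y$. Under the logarithm, $\hat y=M(X)e^{\sigma Z}$ for some function $M$, with $\sigma^2=\tau^2\operatorname{Var}\log Y$. For every real $M$,
$$\mathbb E_Z(Me^{\sigma Z}-\mu)^2=M^2e^{2\sigma^2}-2M\mu e^{\sigma^2/2}+\mu^2\ge\mu^2(1-e^{-\sigma^2}).$$
Take expectations and use $\mathbb E\mu^2\ge(\mathbb EY)^2$. □

**Theorem 4(i).** Consider the points of $(a,b)$ whose tangent lies below the whole graph of $h$ on $[a,b]$, and those whose tangent lies above it. These two sets are closed in $(a,b)$, and they are disjoint because $h$ is not affine. If they covered $(a,b)$, one of them would be the whole interval by connectedness, and $h$ would be convex or concave. So some $t\in(a,b)$ belongs to neither.

A supporting line at an interior point must be the tangent. Hence the curve $\Gamma(y)=(y-t,\,h(y)-h(t))$ lies in no closed half-plane whose boundary passes through the origin. The convex cone $\{\int\Gamma\rho:0\le\rho\in L^\infty[a,b]\}$ is therefore all of $\mathbb R^2$.

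The next step adapts the linear argument behind the aggregation theorem of Harsanyi (1955). Let $\sigma$ be the residual of $g-g(t)$ after orthogonal projection in $L^2[a,b]$ onto the span of the two components of $\Gamma$. It is continuous, it is nonzero by hypothesis, and
$$\int\Gamma\sigma=0,\qquad\int(g-g(t))\,\sigma=\int\sigma^2>0.$$
Choose a bounded $\rho\ge0$ with $\int\Gamma\rho=-\int\Gamma\sigma^+$. Both $\rho+\sigma^+$ and $\rho+\sigma^-$ integrate $\Gamma$ to zero, and at least one of them does not integrate $g-g(t)$ to zero. Normalize that one to a probability density $\nu$. It has mean $t$, and $B_h(\nu)=0\ne B_g(\nu)$. By (2), $R_\tau(h,P^\nu)=O(\tau^2)$, while $R_\tau(g,P^\nu)$ has a positive limit. □

**Theorem 4(ii).** A joint law determines the law $\Pi$ of its conditional distribution $\nu=P_{Y\mid X}$, and $\int\nu\,d\Pi=q$. Every such $\Pi$ arises, by taking $X=\nu$. These $\Pi$ form a weakly compact set, on which $\mathcal B_P[h]$ and $\mathbb E[e_h(\mu)]$ are continuous. Clearly (b) implies (a).

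*(a) implies (c).* By part (i), a dominating transform has the form $g=\alpha h+\epsilon y+d$. At a point where $h''\ne0$ and the curvature bound of Lemma 3 holds, we get $|\alpha|h'<\alpha h'+\epsilon$. Hence $\epsilon>0$.

Let $\mathcal B_P[h]=0$, and put $\beta_P=\mathbb E[h'(\mu)^{-3}]/\mathbb E[h'(\mu)^{-2}]$. Both $\alpha+\epsilon\beta$ and $\alpha+\epsilon\beta_P$ are averages of $g'/h'$, so both are positive. Since $N(g,h)=N[h](\alpha+\epsilon\beta)$, the Cauchy–Schwarz inequality gives
$$N[g]\ge N[h](\alpha+\epsilon\beta)^2.$$
Jensen's inequality, with weights proportional to $h'(\mu)^{-2}$, gives
$$\mathbb E[g'(\mu)^{-2}]\ge\mathbb E[h'(\mu)^{-2}]\,(\alpha+\epsilon\beta_P)^{-2}.$$
Lemma 3 gives $K_P[g]<K_P[h]$. Therefore $\beta<\beta_P$, which is (c).

*(c) implies (b).* By compactness there is an $\eta>0$ such that $\mathbb E[e_h(\mu)]\ge\eta$ whenever $\mathcal B_P[h]\le\eta$. For $g=h+\epsilon y$, uniformly in $P$,
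$$K_P[g]=K_P[h]-2\epsilon N[h]\,\mathbb E[e_h(\mu)]+O(\epsilon^2).$$
Fix a small $\epsilon>0$. By Lemma 2(ii), the bias term shrinks by a fixed factor on every $P$. If $\mathcal B_P[h]\le\eta$, so does $K_P$, because $K_P[h]$ is bounded. If $\mathcal B_P[h]>\eta$, then $\tau^2K_P[g]\le C\tau^2\mathcal B_P[h]/\eta$, which is uniformly negligible. In both cases (2) gives the required bound.

*(d) implies (c).* If $\mathcal B_P[h]=0$, then $\mathbb E[(Y,h(Y))\mid X]=(\mu,h(\mu))$. By Jensen's inequality,
$$\mathbb E[e_h(\mu)]\ge\mathbb E[\Phi(\mu,h(\mu))]\ge\mathbb E[\Phi(Y,h(Y))]>0.$$

*(c) implies (d).* Let $\mathcal U$ be the compact set of laws $\nu$ with $B_h(\nu)=0$, and let $m_\nu$ be the mean of $\nu$. For a probability measure $\Pi$ on $\mathcal U$ and $\varphi\in C[a,b]$, put
$$\mathcal L(\Pi,\varphi)=\int\varphi\,q+\int\Big(e_h(m_\nu)-\int\varphi\,d\nu\Big)\,d\Pi(\nu).$$
The supremum over $\varphi$ is $\int e_h(m_\nu)\,d\Pi$ if $\int\nu\,d\Pi=q$, and it is infinite otherwise. By (c) and compactness, $\min_\Pi\sup_\varphi\mathcal L>0$.

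The minimax theorem (Sion, 1958) exchanges minimum and supremum for a function that is continuous and affine in each variable, on convex sets of which the first is compact. So $\min_\Pi\mathcal L(\Pi,\varphi)>0$ for some $\varphi$. After adding a constant to $\varphi$, we have
$$\int\varphi\,q>0,\qquad\int\varphi\,d\nu\le e_h(m_\nu)\quad\text{for all }\nu\in\mathcal U.$$
Define $\Phi(z)=\max\{\int\varphi\,d\nu:\int(y,h(y))\,d\nu=z\}$, the maximum being over laws on $[a,b]$. This function is bounded, concave and upper semicontinuous, and $\varphi(y)\le\Phi(y,h(y))\le e_h(y)$. It therefore satisfies (d). □

**Corollary 3.** We have $\kappa_{\rm CRC}=\frac13\kappa_F$. Normalize CRC to map $[a,b]$ onto $[0,1]$. Then $J[F]=\int q^{-1}$ and $J[{\rm CRC}]=(\int q^{1/3})^3$. By Hölder's inequality the latter is strictly smaller, because $q$ is not constant.

(i) Apply Lemma 4 with $\psi=1/3$.

(ii) If $q$ is monotone, apply Proposition 1. Otherwise $F$ is neither concave nor convex. The function $q^{1/3}$ is not an affine function of $q$, because $q$ takes an interval of values. Theorem 4(i) therefore applies.

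(iii) The variable ${\rm CRC}(Y)$ has a monotone density on $[0,1]$. Up to reflection, its law is a mixture of uniform laws on $[0,V]$ with $V\le1$. Its variance is
$$\tfrac13\mathbb EV^2-\tfrac14(\mathbb EV)^2\le\tfrac13\mathbb EV-\tfrac14(\mathbb EV)^2\le\tfrac19.$$
Since $\operatorname{Var}F(Y)=1/12$, the hypothesis gives $K[{\rm CRC}]<K[F]$. Apply Proposition 1.

(iv) Here $q$ is not monotone, so Theorem 4 applies. With $X$ constant, $F$ is unbiased and $\mu$ is the midpoint. Since $\beta$ is an average of $1/q$, we have $\beta\ge1/q(\mu)$ and hence $e_F(\mu)\le0$. Condition (c) fails.

(v) Let $Q=F^{-1}$, so that $\beta=\int_0^1Q'$. Suppose that $\mathcal B_P[F]=0$, and put $T=1/q(\mu)=Q'(\mathbb E[F(Y)\mid X])$. Jensen's inequality gives $\mathbb ET\ge\beta$. Also
$$\mathbb E[e_F(\mu)]=\mathbb E[(T-\beta)^2(T+\beta)]+\beta^2(\mathbb ET-\beta).$$
The first term vanishes only if $T$ is constant. By strict concavity, the second vanishes only if $F(Y)$ is a function of $X$, in which case $T=Q'(F(Y))$ is not constant. So condition (c) holds. □

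## B THE NUMERICAL EXAMPLES

Let $Y$ be log-uniform on $[1,U]$, let $\ell=\ln U$, and assume A2.

**The power three quarters.** For $h(y)=(y/U)^{3/4}$, direct integration gives, as $U\to\infty$,
$$G_h(xU)\to x^{1/2},\qquad S_h(xU)\to2x^{3/4}-x^{3/2}.$$
With $z=x^{1/4}$, the limit of $D_h(xU)$ is $z^2(1-z)(z^3+z^2+z-1)$. It is positive for $0.088<x<1$, while $\kappa_h<0$.

For $h(y)=f(y/U)$, with either choice of $f$ below,
$$\frac{\ell^2K[h]}{U^2}\to\int_0^1f^2\,\frac{dx}x\cdot\int_0^1f'^{-2}\,\frac{dx}x.$$
For $f=x^{3/4}$ the limit is $64/27\approx2.370$. If $f$ is continued along its tangent beyond $x=1/3$, the limit is $\frac{16}{81}\big(\frac{11}3+\frac{\ln3}{16}\big)(2+\ln3)\approx2.286$.

**The logarithm.** For $U=10^4$,
$$\operatorname{Var}\log Y=\frac{\ell^2}{12}\approx7.069,\qquad\frac{\operatorname{Var}Y}{(\mathbb EY)^2}=\frac{\ell\,(U+1)}{2(U-1)}-1\approx3.606.$$
The bound of Proposition 2 increases with $\tau$. It is approximately $0.606$ at $\tau^2=0.05$ and $0.953$ at $\tau^2=0.2$.
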